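\documentclass[12pt,oneside]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dn}{_{\downarrow}}
\newcommand{\id}[1]{\langle #1\rangle}

\begin{document}

\title[Updates with polynomial delay and space]{Updating Binary-Direct Bases with Polynomial Delay and Polynomial Space: Removals and a Fixed Number of Additions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We update a finite closure system by removing closed sets, given by a list or by one implication that they violate, and then adding $k$ new sets. If the system is given by a binary-direct basis and $k$ is fixed, we list the $D$-basis, or the canonical direct basis, of the resulting closure system with polynomial delay and polynomial space. This covers both one-set updates of Adaricheva and Ninesling, whose procedure for adding a set can take time exponential in its input and output. For the addition of one set, our running time is quadratic in the number of input and output implications, up to a factor polynomial in the size of the base set. The exponent two is optimal under the Strong Exponential Time Hypothesis. For an arbitrary input basis we obtain, without the space bound, polynomial delay for fixed $k$ and output-quasi-polynomial time for unrestricted $k$.
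\end{abstract}

\maketitle

\section{Introduction}

A Horn knowledge base is often stored in a compiled form, so that the consequences of a set of facts can be found in one pass. When the models of the knowledge base change, this form has to be restored. In the language of closure systems, the models are the closed sets of a closure operator on a finite set $X$. Two standard compiled forms are the canonical direct basis, surveyed in \cite{BM10}, and its subset, the $D$-basis of \cite{ANR13}, which may be exponentially shorter.

Re-writing a basis after one set is added, together with its intersections with the old closed sets, is the Singleton Horn Extension (SHE) problem \cite{ASST}. For the canonical direct basis it is solved in polynomial time \cite{MR92,W95,ASST}. Adaricheva and Ninesling \cite{AN18} showed that the $D$-basis is the smallest \emph{binary-direct} basis, and gave a procedure that turns the old $D$-basis into the new one. They proved its correctness, but no bound on its running time. They also treated the removal of one meet-irreducible set, for the canonical direct basis only, by a reduction to hypergraph dualization.

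The strongest related result that we know is due to Adaricheva, Nourine and Vilmin \cite{ANV24}. Building on \cite{LO78,EN16}, they list the $D$-basis from an arbitrary basis with \emph{polynomial delay}: the time before the first output, between outputs, and after the last output is polynomial in the input. Their traversal stores the solutions already found, so it may use exponential space. Moreover, to apply it to the SHE problem one needs a basis of the extended system, and all such bases may be exponentially longer than the old $D$-basis.

In the current work we show that the update of a binary-direct basis can be done with polynomial delay and polynomial space at the same time. We also allow larger updates than \cite{AN18}. One may remove any explicit list of closed sets that leaves a closure system, or all closed sets that violate one implication, and then add any fixed number of sets.

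Section \ref{prep} contains the definitions and the enumeration tools. Section \ref{remove} deals with removal, without dualization. In section \ref{order} we handle the loss of binary implications, which is the main difficulty when a set is added. The algorithm and our main result, Theorem \ref{main}, are in section \ref{alg}.

In section \ref{arb} we drop both the assumption on the input basis and the space bound, and extend the two listing algorithms of \cite{ANV24} to updates. The last section shows that the procedure of \cite{AN18} is not output-polynomial, and that our quadratic bound for the SHE problem is optimal under the Strong Exponential Time Hypothesis (SETH).

\section{Preparing closure systems for updates}\label{prep}

Let $\Sigma$ be a set of $m\geq 1$ implications $C\to c$ on a set $X$ with $n$ elements. It defines a closure system $\F$ with closure operator $\varphi$. We write $Y\cup x$ for $Y\cup\{x\}$. Following \cite{AN18}, $\Sigma$ is \emph{binary-direct}, or \emph{b-direct}, if for all $Y\subseteq X$
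\[
\varphi(Y)=Y'\cup\{c: (C\to c)\in\Sigma,\ C\subseteq Y'\},
\]
where $Y'$ consists of $Y$ and all $x$ such that $(y\to x)\in\Sigma$ for some $y\in Y$. The $D$-basis and every direct basis are b-direct \cite{AN18}.

\begin{definition}\label{update}
An \emph{update} of $\F$ has two steps. First, $\F$ is replaced by a closure system $\F^-\subseteq\F$ of one of the following types:
\begin{itemize}
\item[(a)] $\F^-=\F\setminus\R$, for a given list $\R$ of $r\geq0$ closed sets;
\item[(b)] $\F^-$ consists of the members of $\F$ that satisfy a given implication $P\to q$. In this case we put $r=0$.
\end{itemize}
Then $k\geq 0$ given sets $A_1,\dots,A_k\subseteq X$ are added. The result $\F^*$ is the smallest closure system that contains $\F^-$ and these sets.
\end{definition}

The two updates of \cite{AN18} are of type (a), with $(r,k)=(0,1)$ and $(r,k)=(1,0)$. Type (b) describes the removal of a closed set $P\neq X$ that need not be meet-irreducible. Indeed, a closure system that omits $P$ satisfies $P\to q$ for some $q\notin P$, so every maximal closure subsystem of $\F$ that omits $P$ is of type (b).

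Let $\varphi^-$ and $\varphi^*$ be the closure operators of $\F^-$ and $\F^*$. Both can be evaluated in polynomial time. In type (a) we have $\varphi^-(Y)=\varphi^-(\varphi(Y))$, and this equals $\varphi(Y)$ unless $\varphi(Y)\in\R$. The values on $\R$ are computed once, in order of decreasing size, from
\[
\varphi^-(R)=\bigcap_{x\notin R}\varphi^-(\varphi(R\cup x)).
\]
In type (b) we may and do replace $P$ by $\varphi(P)$. Then $\varphi^-(Y)=\varphi(Y\cup q)$ if $P\subseteq\varphi(Y)$, and $\varphi^-(Y)=\varphi(Y)$ otherwise. In both types
\begin{equation}\label{star}
\varphi^*(Y)=\varphi^-(Y)\cap\bigcap\{A_i: Y\subseteq A_i\}.
\end{equation}

We now describe the two bases in a common way. The \emph{binary order} of a closure operator $\chi$ is the quasi-order in which $x$ is below $y$ iff $x\in\chi(y)$. A quasi-order $\preceq$ is \emph{compatible} with $\chi$ if it is contained in the binary order. Its \emph{ideals} are its down-sets, and its \emph{classes} are those of the equivalence $x\preceq y\preceq x$. For a compatible quasi-order, a set and the ideal it generates have the same closure.

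\begin{definition}
A \emph{$\preceq$-generator} of $d\in X$ for $\chi$ is a $\preceq$-ideal $I$ with $d\in\chi(I)$. It is \emph{minimal} if no proper subset is a $\preceq$-generator of $d$, and \emph{trivial} if $d\in I$.
\end{definition}

At most one minimal generator of $d$ is trivial, namely the ideal generated by $d$. Let $\operatorname{top}(I)$ consist of one fixed representative of each maximal class of $I$. Consider the implications
\begin{equation}\label{basis}
\begin{split}
&y\to x,\quad\text{for } x\preceq y,\ x\neq y,\\
&\operatorname{top}(I)\to d,\quad\text{for } I \text{ a non-trivial minimal $\preceq$-generator of } d.
\end{split}
\end{equation}
If $\preceq$ is equality, they form the canonical direct basis of $\chi$. If $\preceq$ is the binary order, they form the $D$-basis with transitive binary part, see \cite{ANR13} and \cite[Lemma 6]{ANV24}. The $D$-basis is usually defined for reduced systems, where the classes are singletons; for other systems we take \eqref{basis} as its definition. Thus our task is to list minimal generators, one head $d$ at a time.

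Fix $\chi$, a compatible $\preceq$, and $d$. Number the classes $Q_1,\dots,Q_s$ along a linear extension, lower classes first, and put $M_j=Q_1\cup\dots\cup Q_j$, with $M_0=\emptyset$. The \emph{weight} of an ideal $I$ is $\sum_{Q_j\subseteq I}2^j$. We will use the following rule:
\begin{itemize}
\item[(W)] if $I'$ lacks a class $Q$ of $I$, and all classes of $I'\setminus I$ precede $Q$, then $I'$ is lighter than $I$.
\end{itemize}
For a generator $I$, let $\mu(I)$ be the lightest generator contained in $I$. It is a minimal generator, and $I$ is minimal iff $\mu(I)=I$.

\begin{lemma}\label{mu}
\begin{itemize}
\item[(1)] $\mu(I)$ can be computed with at most $n$ evaluations of $\chi$.
\item[(2)] Let $K$ be a generator and $T$ an ideal with $\mu(K\cup T)=K$. If all classes of $T$ precede all classes of $K\setminus T$, then $K\cup T$ is the only generator $W$ with $T\subseteq W\subseteq K\cup T$.
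\end{itemize}
\end{lemma}

\begin{proof}
(1) Start from $I$. For $j=s,\dots,1$, delete $Q_j$ if what remains is a generator. With $H=\mu(I)$, we claim that the current set before step $j$ is $H\cup(I\cap M_j)$. If $Q_j\not\subseteq H$, deletion leaves the generator $H\cup(I\cap M_{j-1})$. If $Q_j\subseteq H$, deletion cannot leave a generator, since it would be lighter than $H$ by (W). The claim follows by induction, and the final set is $H$.

(2) Any other $W$ lacks a class of $K\setminus T$, while $W\setminus K\subseteq T$. By (W) it would be lighter than $K$.
\end{proof}

We need two known tools. The first is the reverse search of Avis and Fukuda \cite{AF96}, with the alternating output of Uno \cite{U03}.

\begin{lemma}\label{rs}
Suppose that some minimal generators are called roots, and that each of the others has a lighter minimal generator as its parent. Suppose that the children of each $L$ occur in a list of at most $\Delta$ candidates computed from $L$. Then the tree of any given root can be listed, storing one vertex and one list of candidates at a time. The delay is that of computing and sorting $O(1)$ such lists, and of $O(\Delta+1)$ minimality tests, root tests and computations of a parent.
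\end{lemma}

\begin{proof}
Weights decrease toward the roots, so the parent relation is a forest. Traverse the tree depth first. The children of $L$ are found by sorting the candidates, discarding repetitions, and keeping the non-root minimal generators whose parent is $L$. To leave a vertex, compute its parent and resume after that vertex in the parent's list. Keep the parity of the depth, and output vertices of even depth on entry and vertices of odd depth on exit. Of any two consecutive entries or exits, at least one gives an output.
\end{proof}

The second tool is the method for listing a union from Durand and Strozecki \cite{DS11}.

\begin{lemma}\label{union}
Suppose that each of the families $\mathcal L_1,\dots,\mathcal L_p$ has a membership test and an algorithm that lists it without repetition. Then their union can be listed without repetition by running each algorithm once. The delay is that of $O(p)$ membership tests and $O(p)$ requests for a next item. Only the states of the algorithms and the current item are stored.
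\end{lemma}

\begin{proof}
To \emph{process} an item $K$ drawn from $\mathcal L_i$, look for the least $j>i$ with $K\in\mathcal L_j$. If there is none, output $K$. Otherwise discard $K$, and draw and process the next item of $\mathcal L_j$. For $i=1,\dots,p$, round $i$ draws and processes all remaining items of $\mathcal L_i$.

Discarded items cause draws from $\mathcal L_j$ only before round $j$. Each $K\in\mathcal L_j$ causes at most one of them, namely when it is drawn from the last earlier family that contains it. Hence these draws never fail. Every chain of draws ends with an output after at most $p$ steps, and every item is output exactly once, from the last family that contains it.
\end{proof}

\section{Removal of closed sets}\label{remove}

In this section $\Sigma$ is b-direct, $\leq$ is the binary order of $\varphi^-$, and $Y\dn$ is the $\leq$-ideal generated by $Y$. Note that $\leq$ contains the binary order of $\varphi$ and may be larger. For later use we allow a set $Z\subseteq X$ of elements that are given for free, and consider the closure operator
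\[
\chi_Z(Y)=\varphi^-(Y\cup Z).
\]
The order $\leq$ is compatible with $\chi_Z$. We fix $Z$ and $d$, and ``generator'' means ``$\leq$-generator of $d$ for $\chi_Z$''.

For $V\subseteq X$ and $c\in X$, put $\widehat V=\bigcup_{v\in V}\varphi(v)$ and
\[
\B(c,V)=\{(C\setminus\widehat V)\dn : C=\{c\}\text{ or }(C\to c)\in\Sigma\}.
\]
This family has at most $m+1$ members. The next lemma is our only use of b-directness.

\begin{lemma}\label{direct}
A $\leq$-ideal $I$ satisfies $c\in\varphi(I\cup V)$ iff it contains a member of $\B(c,V)$.
\end{lemma}

\begin{proof}
The set $I\cup\widehat V$ has the same $\varphi$-closure as $I\cup V$, and it contains $\varphi(y)$ for each of its elements $y$. By b-directness, $c$ is in this closure iff $c\in I\cup\widehat V$, or $C\subseteq I\cup\widehat V$ for some $(C\to c)\in\Sigma$.
\end{proof}

Call an ideal $T$ a \emph{guide} for a minimal generator $K$ if
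\begin{itemize}
\item[(G1)] $T\subseteq\varphi(K\cup Z)$;
\item[(G2)] all classes of $T$ precede all classes of $K\setminus T$;
\item[(G3)] $\mu(K\cup T)\neq K$.
\end{itemize}

\begin{lemma}\label{guides}
In polynomial time one can find a numbering of the classes and lists $\mathcal S$, $\mathcal T$ of ideals such that every minimal generator belongs to $\mathcal S$ or has a guide in $\mathcal T$.
\end{lemma}

\begin{proof}
We always include $\B(d,Z)$ in $\mathcal S$. Its members are generators. By Lemma \ref{direct}, every minimal generator $K$ with $d\in\varphi(K\cup Z)$ contains one of them, and so equals it. Assume from now on that $K$ is a minimal generator with $d\notin\varphi(K\cup Z)$.

\emph{Type (a).} Take any linear extension. For $R\in\R$, let $R^\circ$ be the largest ideal contained in $R$. Let $\mathcal T=\{R^\circ:R\in\R\}$, and add $\mu(R^\circ)$ to $\mathcal S$ whenever $R^\circ$ is a generator. The set $R=\varphi(K\cup Z)$ differs from $\chi_Z(K)$, so $R\in\R$. Since $K\subseteq R^\circ\subseteq R$, the ideal $R^\circ$ satisfies (G1) and (G2). If it fails (G3), then $K=\mu(R^\circ)\in\mathcal S$.

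\emph{Type (b).} Here $P\subseteq\varphi(K\cup Z)$ and $d\in\varphi(K\cup Z\cup q)$. So $K$ contains some $B\in\B(d,Z\cup q)$. Every ideal $I\supseteq B$ with $P\subseteq\varphi(I\cup Z)$ is a generator.

Suppose first that $P=\varphi(y)$ for some $y$. Then $K$ also contains some $B'\in\B(y,Z)$. Since $B\cup B'$ is a generator, it equals $K$. We add all unions of a member of $\B(d,Z\cup q)$ and a member of $\B(y,Z)$ to $\mathcal S$, and take $\mathcal T=\emptyset$.

Otherwise $\varphi(y)\subsetneq P$, and hence $\varphi^-(y)=\varphi(y)$, for every $y\in P$. So $P$ is an ideal, and we can number its classes first. Take $\mathcal T=\{P\}$ and add to $\mathcal S$ the sets $\mu(P\cup B'')$ for all $B''\in\B(d,Z\cup q)$. The ideal $P$ satisfies (G1) and (G2). If it fails (G3), Lemma \ref{mu}(2) gives $P\cup B=K\cup P$, so $K=\mu(P\cup B)\in\mathcal S$.
\end{proof}

We obtain a parent of $K$ by adding the classes of a guide one at a time. This is in the spirit of the method of Lawler, Lenstra and Rinnooy Kan for maximal independent sets \cite{LLR80}.

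\begin{proposition}\label{rem}
The minimal $\leq$-generators of $d$ for $\chi_Z$ can be listed with delay and space polynomial in $n$, $m$ and $r$.
\end{proposition}

\begin{proof}
The roots are the minimal generators in $\mathcal S$. Let $K$ be another minimal generator, let $T$ be its first guide in $\mathcal T$, and put $T_j=T\cap M_j$. By (G3) there is a least $j$ such that
\[
L=\mu(K\cup T_j)\neq K.
\]
Then $j\geq1$, and $L$ is lighter than $K$. We make $L$ the parent of $K$.

It remains to recover $K$ from $L$. By the choice of $j$ we have $\mu(K\cup T_{j-1})=K$, $Q_j\subseteq T$ and $Q_j\cap K=\emptyset$. Take $c\in Q_j$. By (G1) and Lemma \ref{direct}, $K$ contains some $B\in\B(c,Z)$. Put
\[
W=(L\setminus Q_j)\cup T_{j-1}\cup B .
\]
Since $L\setminus Q_j=L\cap(K\cup T_{j-1})$, the set $W$ is an ideal, and $T_{j-1}\subseteq W\subseteq K\cup T_{j-1}$. The closure $\chi_Z(W)$ contains $c$, hence $Q_j$, hence $L$. So $W$ is a generator.

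Every class of $K\setminus T_{j-1}$ has index greater than $j$. This is clear for classes inside $T$, and follows from (G2) for the others. Lemma \ref{mu}(2) now gives $W=K\cup T_{j-1}$, so $K=\mu(W)$.

Thus a child of $L$ is determined by the triple $(T,c,B)$, and there are at most $|\mathcal T|\,n(m+1)$ candidates. Apply Lemma \ref{rs} to each root in turn.
\end{proof}

\section{Change of the binary part of a basis}\label{order}

When sets are added, some binary implications fail and the binary order becomes smaller. In \cite{AN18} this is repaired by the \emph{$A$-Lift}, which replaces elements of a body by larger ones in all possible combinations and discards the redundant results later. We show that it is enough to lift to one element at a time, passing only through minimal generators. For minimal keys, with $\preceq$ the equality, such a reduction is due to Ennaoui and Nourine \cite{EN16}.

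Let $\preceq$ and $\leq$ be quasi-orders compatible with a closure operator $\chi$, with $\preceq$ contained in $\leq$. We write $\id{Y}$ for the $\preceq$-ideal and $Y\dn$ for the $\leq$-ideal generated by $Y$. Every $\leq$-ideal is a $\preceq$-ideal.

\begin{proposition}\label{lift}
The minimal $\preceq$-generators of $d$ for $\chi$ can be partitioned into nonempty families, one for each minimal $\leq$-generator $J$ of $d$. Given $J$, its family can be listed with delay and space $n^{O(1)}$, if an evaluation of $\chi$ counts as one step.
\end{proposition}

\begin{proof}
Order the $\leq$-classes along a linear extension of $\leq$. Inside each of them, order the $\preceq$-classes along a linear extension of $\preceq$. This is a linear extension of $\preceq$, and we use it to define the weight and $\mu$ on $\preceq$-ideals. For a $\leq$-class $U$, let $U^1$ be its first $\preceq$-class.

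Call a minimal $\preceq$-generator $K$ a root if $\mu(K\cup a\dn)=K$ for all $a\in K$. Otherwise take the first $a\in K$ for which $L=\mu(K\cup a\dn)$ differs from $K$, and make the lighter generator $L$ the parent of $K$. We claim that
\begin{equation}\label{child}
K=\id{(L\setminus a\dn)\cup a}.
\end{equation}
The right side is contained in $K$, because $L\setminus a\dn\subseteq K$ and $a\in K$. Its closure contains $a\dn$, hence $L$, hence $d$. Minimality of $K$ gives \eqref{child}. So each vertex has at most $n$ candidates for its children.

It remains to identify the roots. Let $J$ be a minimal $\leq$-generator. Then $\mu(J)$ is a root, since $\mu(J)\cup a\dn\subseteq J$ for all $a\in\mu(J)$. Also $\mu(J)\dn=J$ by minimality of $J$, so different $J$ give different roots.

Conversely, let $K$ be a root and $J=K\dn$. Let $U$ be any maximal $\leq$-class of $J$. It meets $K$, say in $a$. Put
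\[
I=(K\cup a\dn)\setminus U .
\]
This is the intersection of $K\cup a\dn$ with the $\leq$-ideal $J\setminus U$, so it is a $\preceq$-ideal. Every element of $J\setminus U$ is below $a$ or below an element of $K\setminus U$. Hence $I\dn=J\setminus U$.

The ideal $I$ lacks the $\preceq$-class of $a$, and all elements of $I\setminus K$ are strictly below $a$ in $\leq$. By (W), $I$ is lighter than $K$. As $K$ is a root, $I$ is not a generator, and so $J\setminus U$ is not a generator either. This holds for every maximal class $U$, so $J$ is a minimal $\leq$-generator.

Next, $I\cup U^1$ is a $\preceq$-ideal inside $K\cup a\dn$, and $(I\cup U^1)\dn=J$. So it is a generator. If $U^1\not\subseteq K$, then $U^1$ precedes the $\preceq$-class of $a$, and this generator is lighter than $K$ by (W), which is impossible. Hence $K$ contains $U^1$ for every maximal class $U$ of $J$. The $\preceq$-ideal generated by these sets $U^1$ is a generator, so it equals $K$. Thus a root is determined by the $\leq$-ideal it generates, and $K=\mu(J)$.

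The required families are the trees with roots $\mu(J)$, and Lemma \ref{rs} lists them.
\end{proof}

\begin{example}\label{small}
Take $\Sigma=\{a\to x,\ b\to y,\ xy\to d\}$, which illustrates the $A$-Lift in \cite{AN18}. Let $\leq$ be its binary order, let $\preceq$ be equality, and order the elements as $x,y,a,b,d$. The only non-trivial minimal $\leq$-generator of $d$ is $xy$. Its children are $ay$ and $xb$, and $ab$ is a child of $xb$.
\end{example}

\section{Algorithm of the update for a binary-direct basis}\label{alg}

Let $\Sigma$ be b-direct and let $\leq$ be the binary order of $\varphi^-$. Let $\preceq$ be the binary order of $\varphi^*$ if the $D$-basis of $\F^*$ is wanted, and equality if its canonical direct basis is wanted. By \eqref{star}, $\preceq$ is contained in $\leq$. We first output the implications in the first line of \eqref{basis}. Then we treat each $d\in X$ in turn.

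Say that a set \emph{escapes} if it is contained in no $A_i$ with $d\notin A_i$. By \eqref{star},
\begin{equation}\label{esc}
d\in\varphi^*(Y)\quad\text{iff}\quad d\in\varphi^-(Y)\text{ and $Y$ escapes.}
\end{equation}
Let $\mathcal Z$ be the family of escaping sets with at most $k$ elements. It has at most $(n+1)^k$ members, and a set escapes iff it contains one of them. Write $\mu^*$ for the map $\mu$ on the $\preceq$-generators of $d$ for $\varphi^*$. The following stages run as a pipeline: each asks the previous one for an item when it needs it.

\medskip
(I) For each $Z\in\mathcal Z$, list the minimal $\leq$-generators of $d$ for $\chi_Z$, by Proposition \ref{rem}.

\medskip
(II) Expand them, by Proposition \ref{lift}, into the family $\mathcal J_Z$ of all minimal $\preceq$-generators of $d$ for $\chi_Z$.

\medskip
(III) Replace each $J\in\mathcal J_Z$ by $\lambda_Z(J)=\mu^*(J\cup\id Z)$. This is defined, by \eqref{esc}. Call the resulting family $\mathcal L_Z$.

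\medskip
(IV) List the union of the families $\mathcal L_Z$, by Lemma \ref{union}. For each member $K$ with $d\notin K$, output $\operatorname{top}(K)\to d$.

\begin{example}
Add $A=\{a,b\}$ to the system of Example \ref{small}. The new binary order is equality, and for the head $d$ we have $\mathcal Z=\{x,y,d\}$. Then $\mathcal J_x=\{y,b,d\}$ and $\mathcal L_x=\{xy,xb,d\}$. Similarly $\mathcal L_y=\{xy,ay,d\}$ and $\mathcal L_d=\{d\}$. The output for this head is $xy\to d$, $xb\to d$ and $ay\to d$.
\end{example}

\begin{theorem}\label{main}
Let $\F$ be given by a b-direct basis with $m$ implications on $n$ elements, and let $\F^*$ be obtained by an update as in Definition \ref{update}.
\begin{itemize}
\item[(1)] The $D$-basis of $\F^*$, and likewise its canonical direct basis, can be listed without repetition with delay and space $(n+1)^k(n+m+r)^{O(1)}$. Both are polynomial for fixed $k$.
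\item[(2)] If one set is added and none is removed, the total time is $m(m+m^*)\,n^{O(1)}$, where $m^*$ is the number of implications in the output.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $d$. Every member of $\mathcal L_Z$ is a minimal $\preceq$-generator of $d$ for $\varphi^*$. Conversely, let $K$ be such a generator. By \eqref{esc} it contains some $Z\in\mathcal Z$, and it is a generator for $\chi_Z$, so it contains some $J\in\mathcal J_Z$. Then $\lambda_Z(J)\subseteq J\cup\id Z\subseteq K$, and $\lambda_Z(J)=K$ by minimality. So the union in stage (IV) is exactly the family of minimal generators.

To apply Lemma \ref{union}, we show that $\lambda_Z$ is injective and easy to invert. Let $K=\lambda_Z(J)$ and $J'=\id{K\setminus\id Z}$. From $K\subseteq J\cup\id Z$ we get $J'\subseteq J$. Since $\id Z\subseteq\varphi^-(Z)$, the closure $\chi_Z(J')$ contains $K$, and hence $d$. Minimality of $J$ gives $J'=J$. Thus stage (III) lists $\mathcal L_Z$ without repetition. To test whether an arbitrary $K$ is in $\mathcal L_Z$, we compute $J'$ and check that $J'\in\mathcal J_Z$ and $\lambda_Z(J')=K$. This takes $n^{O(1)}$ closure computations.

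By \eqref{basis}, the algorithm outputs each implication of the required basis once. For each $Z$, stages (I)--(III) have polynomial delay and space; here we use that the families in Proposition \ref{lift} are nonempty. Lemma \ref{union} multiplies these bounds by $O((n+1)^k)$. At most one generator is suppressed for each of the $n$ heads. Finally, an evaluation of $\varphi^*$ scans the $k$ added sets. If $k\leq n$, this costs a polynomial in $n$. If $k>n$, then $|\mathcal Z|\leq 2^n$, and the cost is absorbed by the factor $(n+1)^k$. This proves (1).

In case (2), a closure computation takes time $m\,n^{O(1)}$. For each $d$ and $Z$, stage (I) only selects the distinct minimal generators in $\B(d,Z)$, which takes time $m^2n^{O(1)}$. The other stages spend time $m\,n^{O(1)}$ for each member of each $\mathcal J_Z$. Since $\lambda_Z$ is injective, $|\mathcal J_Z|\leq m^*+1$. There are at most $n(n+1)$ pairs $(d,Z)$, and (2) follows.
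\end{proof}

\section{Update of an arbitrary basis}\label{arb}

Now let $\Sigma$ be any basis of $\F$. A basis $\Sigma^-$ of $\F^-$ is obtained by adding $P\to q$ in type (b), and the implications $R\to c$ with $R\in\R$ and $c\in\varphi^-(R)\setminus R$ in type (a). There need not be a short basis of $\F^*$. We therefore apply the substitution step of Lucchesi and Osborn \cite{LO78}, used for ideals in \cite{EN16,ANV24}, to $\Sigma^-$, and restore the escape condition after each step.

We use the following result of Elbassioni \cite{E22} on dualization in distributive lattices. Given a finite poset and a list of its ideals, the minimal ideals contained in no member of the list can be generated in time quasi-polynomial in the size of the input and output.

\begin{theorem}\label{any}
Let $\F$ be given by an arbitrary basis, and let $\F^*$ be obtained by an update. The $D$-basis and the canonical direct basis of $\F^*$ can each be listed with polynomial delay if $k$ is fixed, and in output-quasi-polynomial time if $k$ is part of the input. The algorithm stores its output.
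\end{theorem}

\begin{proof}
Fix $d$, and use $\preceq$, $\mathcal Z$ and $\mu^*$ from section \ref{alg}. Let $\mathcal V$ be the family of minimal $\preceq$-generators of $d$ for $\varphi^*$. For a $\preceq$-ideal $J$ with $d\in\varphi^-(J)$, let $\mathcal E(J)$ be the family of minimal escaping $\preceq$-ideals that contain $J$. For $E\in\mathcal E(J)$ we have $\mu^*(E)\in\mathcal V$, by \eqref{esc}. The ideal $J\cup\mu^*(E)$ escapes, so it equals $E$. Hence $|\mathcal E(J)|\leq|\mathcal V|$.

Define a directed graph on $\mathcal V$. For $I\in\mathcal V$ and $(C\to c)\in\Sigma^-$, put $J=\id{(I\setminus\id c)\cup C}$. Then $I\subseteq\varphi^-(J)$, so $d\in\varphi^-(J)$. Draw an arc from $I$ to $\mu^*(E)$ for every $E\in\mathcal E(J)$.

We claim that every $K\in\mathcal V$ is reachable from $\mu^*(\id d)$. Forward chaining gives ideals
\[
K=S_0\subset S_1\subset\dots\subset S_p=\varphi^-(K),
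\]
where $S_j=S_{j-1}\cup\id{c_j}$ for some $(C_j\to c_j)\in\Sigma^-$ with $C_j\subseteq S_{j-1}$. The starting vertex is contained in $S_p$. Suppose that a reachable vertex $I$ is contained in $S_j$, with $j\geq1$. The ideal $J$ formed from $I$ and $C_j\to c_j$ lies in $S_{j-1}$. Also $S_{j-1}$ escapes, since it contains $K$. So some $E\in\mathcal E(J)$ lies in $S_{j-1}$, and so does the reachable vertex $\mu^*(E)$. By induction some reachable vertex lies in $S_0=K$, and it equals $K$.

Traverse the graph, keeping the discovered vertices in a search trie and reporting each vertex when its arcs are computed. For fixed $k$, the family $\mathcal E(J)$ consists of the minimal sets among $J\cup\id Z$, $Z\in\mathcal Z$, so the delay is polynomial.

For unrestricted $k$, note that each $A_i$ is $\varphi^*$-closed, and hence is a $\preceq$-ideal. We find $\mathcal E(J)$ by dualization in the poset of classes outside $J$, using the ideals $A_i\setminus J$ with $J\subseteq A_i$ and $d\notin A_i$. There are at most $|\mathcal V|\,|\Sigma^-|$ such calls, each with at most $|\mathcal V|$ outputs.
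\end{proof}

The case $k=0$ is Theorem 5 of \cite{ANV24}. Theorem 4 of that paper is the case where $\F=\{X\}$ and the added sets are the meet-irreducible elements of $\F^*$.

\section{Complexity of the SHE problem}\label{lower}

The time in Theorem \ref{main}(2) has to depend on the output. The next example is an instance of the growth of Horn envelopes studied in \cite{ASST}.

\begin{example}
Take the $D$-basis that consists of $a_i\to x_i$ and $b_i\to x_i$, for $i\leq t$, and $x_1\dots x_t\to d$. Add the set $A=\{a_1,b_1,\dots,a_t,b_t,d\}$. If $Y$ consists of one element from each pair $\{a_i,b_i\}$, then $\varphi^*(Y)=Y\cup d$, and all proper subsets of $Y$ are closed. So every basis of $\F^*$ contains all $2^t$ implications $Y\to d$.
\end{example}

On the other hand, the procedure of \cite{AN18} can take exponential time even when the output is short.

\begin{example}
For $t\geq3$, take the $D$-basis
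\[
\{a_i\to x_i: i\leq t\}\cup\{a_ix_j\to d: i\neq j\}\cup\{x_1\dots x_t\to d\},
\]
which has $t^2+1$ implications, and add $A=\{a_1,\dots,a_t\}$. The $A$-Lift replaces each nonempty set of elements $x_i$ in the last implication by the corresponding $a_i$. So it creates at least $2^t-1$ implications.

However, $\varphi^*(Y)=Y$ for $Y\subseteq A$, and $\varphi^*(Y)=\varphi(Y)$ otherwise. Hence the new $D$-basis consists of the old non-binary implications and of $a_iy\to x_i$ for $y\notin A\cup x_i$. It has only $2t^2-t+1$ implications.
\end{example}

Up to factors polynomial in $n$, the bound in Theorem \ref{main}(2) is at most $(m+m^*)^2$. To see that the exponent cannot be lowered, we use the bound of Williams \cite{W05} for Orthogonal Vectors, in its subset form. Under SETH, there is no $\varepsilon>0$ for which one can decide in time $N^{2-\varepsilon}|U|^{O(1)}$, given subsets $B_1,\dots,B_N,C_1,\dots,C_N$ of a set $U$, whether $B_i\subseteq C_j$ for some $i,j$.

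\begin{theorem}\label{seth}
Assume SETH, and let $\varepsilon>0$. No algorithm updates the $D$-basis after the addition of one set in time $(m+m^*)^{2-\varepsilon}n^{O(1)}$, even with unlimited space. The same holds for the canonical direct basis.
\end{theorem}

\begin{proof}
Take an instance of the subset problem with $N\geq2$, and put $\ell=\lceil\log_2N\rceil$. Let $V,V'$ be disjoint sets of $2\ell$ new elements each. Choose distinct $\ell$-subsets $V_1,\dots,V_N$ of $V$ and distinct $\ell$-subsets $V'_1,\dots,V'_N$ of $V'$. With two more elements $x,d$, put $X=U\cup V\cup V'\cup\{x,d\}$ and
\[
B'_i=B_i\cup V_i\cup x,\qquad C'_j=C_j\cup V\cup V'_j .
\]
These $2N$ sets form an antichain. Each has at least two elements, and none contains $d$. So the implications $B'_i\to d$ and $C'_j\to d$ form both the canonical direct basis and the $D$-basis of their closure system.

Add $A=X\setminus\{x,d\}$. The binary order is still equality, so the two new bases coincide, and $d$ is still the only head. By \eqref{esc}, the new bodies are the minimal sets among the $2N$ distinct sets $B'_i$ and $C'_j\cup x$. The only possible inclusions among them are $B'_i\subseteq C'_j\cup x$, and such an inclusion holds iff $B_i\subseteq C_j$. Thus $m^*\leq m=2N$, and $m^*<2N$ iff the instance is positive. Since $n=|U|+O(\log N)$, an algorithm with the stated running time would contradict the bound of Williams.
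\end{proof}

Some restriction on $k$ is needed in Theorem \ref{main}. Given a hypergraph on $U$, start from the direct basis $\{\emptyset\to d\}$ on $U\cup d$, and add the set $U\setminus H$ for each edge $H$. Both new bases consist of the implications $Y\to d$ with $Y$ a minimal transversal. So the problem with unrestricted $k$ contains hypergraph dualization, which has no output-polynomial algorithm under the Exponential Time Hypothesis, by a recent result of Kobayashi, Kurita and Wasa \cite{KKW26}.

Two questions are left open. We do not know whether polynomial delay and polynomial space can be achieved together when the input basis is arbitrary. We also do not know the optimal exponent for the removal of one set.

\begin{thebibliography}{99}

\bibitem{ANR13} K. Adaricheva, J.B. Nation and R. Rand, \emph{Ordered direct implicational basis of a finite closure system}, Discrete Appl. Math. 161 (2013), 707--723.

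\bibitem{AN18} K. Adaricheva and T. Ninesling, \emph{Direct and binary direct bases for one-set updates of a closure system}, arXiv:1810.08684, 2018.

\bibitem{ANV24} K. Adaricheva, L. Nourine and S. Vilmin, \emph{Computing the $D$-base and $D$-relation in finite closure systems}, arXiv:2404.07037, 2024.

\bibitem{ASST} K. Adaricheva, R.H. Sloan, B. Sz\"or\'enyi and Gy. Tur\'an, \emph{Horn belief contraction: remainders, envelopes and complexity}, Proceedings of KR 2012.

\bibitem{AF96} D. Avis and K. Fukuda, \emph{Reverse search for enumeration}, Discrete Appl. Math. 65 (1996), 21--46.

\bibitem{BM10} K. Bertet and B. Monjardet, \emph{The multiple facets of the canonical direct unit implicational basis}, Theoret. Comput. Sci. 411 (2010), 2155--2166.

\bibitem{DS11} A. Durand and Y. Strozecki, \emph{Enumeration complexity of logical query problems with second-order variables}, Proceedings of CSL 2011.

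\bibitem{E22} K. Elbassioni, \emph{On dualization over distributive lattices}, Discrete Math. Theor. Comput. Sci. 24 (2022); arXiv:2006.15337.

\bibitem{EN16} K. Ennaoui and L. Nourine, \emph{Polynomial delay hybrid algorithms to enumerate candidate keys for a relation}, Proceedings of BDA 2016.

\bibitem{KKW26} Y. Kobayashi, K. Kurita and K. Wasa, \emph{An ETH-based quasipolynomial lower bound for Dualization}, arXiv:2610.11473, 2026.

\bibitem{LLR80} E.L. Lawler, J.K. Lenstra and A.H.G. Rinnooy Kan, \emph{Generating all maximal independent sets: NP-hardness and polynomial-time algorithms}, SIAM J. Comput. 9 (1980), 558--565.

\bibitem{LO78} C.L. Lucchesi and S.L. Osborn, \emph{Candidate keys for relations}, J. Comput. System Sci. 17 (1978), 270--279.

\bibitem{MR92} H. Mannila and K.-J. R\"aih\"a, \emph{The Design of Relational Databases}, Addison-Wesley, 1992.

\bibitem{U03} T. Uno, \emph{Two general methods to reduce delay and change of enumeration algorithms}, Technical Report, National Institute of Informatics, Tokyo, 2003.

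\bibitem{W95} M. Wild, \emph{Computations with finite closure systems and implications}, Proceedings of COCOON 1995, Lecture Notes in Comput. Sci. 959, 111--120.

\bibitem{W05} R. Williams, \emph{A new algorithm for optimal 2-constraint satisfaction and its implications}, Theoret. Comput. Sci. 348 (2005), 357--365.

\end{thebibliography}

\end{document}
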